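\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cMb}{\overline{\mathcal{M}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\axiom}[2]{\par\smallskip\noindent\textbf{#1.} #2\par\smallskip}

\begin{document}

\begin{center}
{\Large\bf Vocabulary aggregation without separability}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\medskip
{\small\noindent{\bf Abstract.}
A vocabulary divides an open real interval into ordered subintervals, one for each word. LiCalzi and Yasar characterize the positional rules for aggregating vocabularies, assuming that each collective endpoint depends only on the matching individual endpoints. We remove this assumption, together with unanimity and anonymity. When all agents use all words, a rule is continuous, ordinally stable and keeps every word in use if and only if it labels each point by applying a fixed table to the individual labels. The table must be nondecreasing, respect agreement on the two extreme words, and rise by at most one when no label rises by more than one. In this class, the positional rules are exactly those that maximize a worst-case measure of coverage. We count the anonymous rules in the class exactly for two agents and for three words. When agents may omit words, we determine which quotas for keeping a word in use can be met by a stable rule.
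}

\section{Introduction}

Examiners who disagree on how to turn scores into letter grades can proceed in two ways. They can negotiate the thresholds one at a time. Or each can grade on her own scale, after which a fixed table combines the letters, for instance by rounding their average. Editors who combine referees' recommendations and physicians who combine severity ratings have the same choice.

\citet{ly26} study the first procedure. They call a labeled partition of a real interval into subintervals a \emph{vocabulary}, and they call an aggregation rule \emph{separable} if it treats each endpoint in isolation. Their main theorem states that a separable rule is strictly consistent, unanimous, anonymous, stable and continuous if and only if it is a positional rule, or \emph{$p$-rule}: each collective endpoint is an order statistic of the matching individual endpoints, with ranks that do not decrease from left to right. They also exhibit a rule that is not separable, but do not classify such rules.

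This paper gives the classification. We keep only strict consistency, stability and continuity, and show that these three properties lead to the second procedure. The resulting class is much larger than the positional one. With two agents and five words it has 66 anonymous members, of which five are $p$-rules.

The closest result that does not assume separability is Theorem~1 in \citet{mil26}. It concerns intervals, which are three-word vocabularies, and obtains the positional rules by requiring that the collective interval expand when the individual intervals do. We need no such axiom for the classification, and we recover his characterization as a corollary for three or more words. \citet{mil26}, \citet{ly26} and \citet{yu26} also study strategy-proofness, which again forces separability. \citet{ent22} study interval rules that are separable in two different representations.

Our methods owe much to the theory of aggregation on ordinal scales, where the stable and continuous functions on a Cartesian power of an open interval are known to be the lattice polynomials \citep{mar02,mm09}. Here each agent's endpoints are constrained to be increasing, and the collective endpoints must stay apart. The second requirement recalls the aggregation of classifications. With at least three unordered categories, \citet{mm16} show that a unanimous rule that treats objects independently and leaves no category empty is dictatorial. For interval partitions, we find many anonymous rules of this kind.

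Section~\ref{sec2} describes the model. Section~\ref{sec3} treats agents who use all the words. It proves the classification (Theorem~\ref{main}), characterizes the $p$-rules within the class by an extremal property (Theorem~\ref{cover}), and counts the anonymous rules (Theorem~\ref{count}). Section~\ref{sec4} lets agents omit words. It extends the classification and finds how many users a word needs before a stable rule can guarantee its survival (Theorem~\ref{quota}).

\section{Setup}\label{sec2}

\subsection{An example}

\begin{example}\label{ex1}
Two referees translate a quality index in $(0,100)$ into the words `reject', `revise' and `accept', coded $0,1,2$. The first puts her thresholds at $20$ and $40$, and the second at $60$ and $80$. The editor averages the two codes and rounds down.
\begin{center}
\begin{tabular}{lccccc}
 & $(0,20)$ & $[20,40)$ & $[40,60)$ & $[60,80)$ & $[80,100)$\\ \hline
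Referee 1 & 0 & 1 & 2 & 2 & 2\\
Referee 2 & 0 & 0 & 0 & 1 & 2\\ \hline
Editor & 0 & 0 & 1 & 1 & 2
\end{tabular}
\end{center}
The editor's thresholds are $40$ and $80$. The first of them moves with the \emph{second} threshold of Referee~1, so the rule is not separable. We shall see that it has all five of the other properties in the theorem of LiCalzi and Yasar.
\end{example}

\subsection{The model}

The model is that of \citet{ly26}. There are $n\ge2$ agents and $m+1\ge2$ words, coded by $L=\{0,1,\ldots,m\}$. The words describe the points of an open real interval $X$. An increasing homeomorphism of $X$ affects none of our axioms, so we take $X=(0,1)$.

A \emph{vocabulary} is a sequence of endpoints $s=(s^1,\ldots,s^m)$ with $0\le s^1\le\cdots\le s^m\le1$. We always set $s^0=0$ and $s^{m+1}=1$. The \emph{extent} of word $k$ is $X\cap[s^k,s^{k+1})$. The word is \emph{active} if $s^k<s^{k+1}$, and the vocabulary is \emph{full} if all words are active. Let $w(s,x)$ be the word whose extent contains $x\in X$. Then
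\begin{equation}\label{dual}
w(s,x)\ge k \iff s^k\le x \qquad (k\in L).
\end{equation}
Thus $w(s,\cdot)$ is a nondecreasing, right-continuous step function, and it determines $s$.

A \emph{profile} is a matrix $M=(s_i^k)$ whose $i$-th row $s_i$ is the vocabulary of agent $i$. Its $k$-th column is $M^k$, and $M^k_{(j)}$ is the $j$-th smallest entry of that column. Let $\cMb$ be the set of all profiles and $\cM$ the set of profiles of full vocabularies. A \emph{rule} on either domain assigns to each profile a vocabulary $f(M)=(f^1(M),\ldots,f^m(M))$.

The words that the agents attach to $x$ form the vector
\[
\bw(M,x)=\bigl(w(s_1,x),\ldots,w(s_n,x)\bigr)\in L^n .
\]
Vectors and matrices are ordered componentwise. We write $\zero$ and $\one$ for the constant vectors, $a^+$ for the componentwise positive part, and $\nu_k(a)=|\{i:a_i\ge k\}|$. The domain $\cM$ is \emph{rich} in the following sense: given $a\le b$ in $L^n$ and $x<y$ in $X$, some $M\in\cM$ has $\bw(M,x)=a$ and $\bw(M,y)=b$. To see this, give agent $i$ exactly $a_i$ endpoints in $(0,x)$, $b_i-a_i$ in $(x,y)$, and the rest in $(y,1)$.

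\section{Homogeneous vocabularies}\label{sec3}

In this section every agent uses every word, so the domain is $\cM$.

\subsection{Axioms}

The first six properties are from \citet{ly26}. Maps act on profiles and vocabularies entry by entry, and increasing bijections of $X$ are extended to fix $0$ and $1$.

\axiom{Strict consistency}{$f(M)$ is full for every $M\in\cM$.}
\axiom{Stability}{$f(\varphi(M))=\varphi(f(M))$ for every increasing bijection $\varphi$ of $X$.}
\axiom{Continuity}{$f(M)$ varies continuously with $M$.}
\axiom{Unanimity}{If all entries of $M^k$ equal $s$, then $f^k(M)=s$.}
\axiom{Anonymity}{Permuting the rows of $M$ does not change $f(M)$.}
\axiom{Separability}{For each $k$, $f^k(M)$ depends only on $M^k$.}

Two further properties will serve as substitutes for stability and continuity, respectively.

\axiom{Selectivity}{Each $f^k(M)$ is $0$, $1$, or an entry of $M$.}
\axiom{Monotonicity}{If $M\le M'$, then $f(M)\le f(M')$.}

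Stability implies selectivity, on $\cM$ and on $\cMb$, by an argument that is standard for ordinal scales \citep[see][]{mm09}. If $f^k(M)\in X$ were not an entry of $M$, some increasing bijection would move $f^k(M)$ while fixing $M$.

\subsection{Main result}

A \emph{table} is a nondecreasing function $F:L^n\to L$. It defines the \emph{table rule} $f_F$, on $\cM$ or on $\cMb$, by
\begin{equation}\label{minmax}
f_F^k(M)=\min_{a:\,F(a)\ge k}\ \max_{i}\ s_i^{a_i}\qquad(k=1,\ldots,m),
\end{equation}
where an empty minimum is $1$. These endpoints are nondecreasing in $k$. By \eqref{dual}, $f_F^k(M)\le x$ holds exactly when $F(a)\ge k$ for some $a\le\bw(M,x)$. Since $F$ is nondecreasing, it follows that
\begin{equation}\label{point}
w\bigl(f_F(M),x\bigr)=F\bigl(\bw(M,x)\bigr)\qquad\text{for all }x\in X.
\end{equation}
So the collective word for a point is read off the table from the individual words for that point. By richness, distinct tables give distinct rules on $\cM$. In particular, $f_F$ is anonymous if and only if $F$ is symmetric. Formula \eqref{minmax} shows that every table rule is stable, continuous, selective and monotone.

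\begin{lemma}\label{lem1}
A selective and continuous rule on $\cM$ is a table rule.
\end{lemma}
\begin{proof}
For $a\in L^n$, the set
\[
C_a=\bigl\{(M,x)\in\cM\times X:\ s_i^{a_i}<x<s_i^{a_i+1}\text{ for all }i\bigr\}
\]
is nonempty and convex. On $C_a$ the point $x$ is never an entry of $M$. By selectivity, the continuous function $f^k(M)-x$ has no zero there, so its sign is constant. This holds for every $k$. Hence $w(f(M),x)$ takes a single value on $C_a$, which we call $F(a)$.

Now take any $(M,x)$. A small enough increase in $x$ changes neither $w(f(M),x)$ nor $a=\bw(M,x)$, and it brings the pair into $C_a$. Therefore $w(f(M),x)=F(\bw(M,x))$ everywhere. Finally, given $a\le b$, choose $M$ and $x<y$ by richness. Then $F(a)=w(f(M),x)\le w(f(M),y)=F(b)$. So $F$ is a table, and $f=f_F$ by \eqref{point}.
\end{proof}

Call a table \emph{gradual} if $F(\zero)=0$, $F(m\one)=m$, and
\begin{equation}\label{grad}
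F(b)\le F(a)+1\qquad\text{whenever } a\le b\le a+\one .
\end{equation}
When any number of agents move up by one word each, the collective moves up by at most one word. This is a discrete version of the kernel property of aggregation functions, that is, of being nonexpansive in the maximum norm \citep{kmm04}.

\begin{thm}\label{main}
For a rule $f$ on $\cM$, the following are equivalent:
\begin{enumerate}
\item[(i)] $f$ is strictly consistent, stable and continuous;
\item[(ii)] $f$ is strictly consistent, selective and continuous;
\item[(iii)] $f$ is strictly consistent, stable and monotone;
\item[(iv)] $f=f_F$ for a gradual table $F$.
\end{enumerate}
The table is unique. Every such rule is unanimous, and it is anonymous if and only if its table is symmetric.
\end{thm}
\begin{proof}
We first show that $f_F$ is strictly consistent if and only if $F$ is gradual. For $M\in\cM$, the vector $\bw(M,x)$ equals $\zero$ near $0$ and $m\one$ near $1$, and none of its components jumps by more than one at any point. If $F$ is gradual, the collective word therefore climbs from $0$ to $m$ by unit jumps, and every word is active.

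Conversely, let $f_F$ be strictly consistent. Words $0$ and $m$ are active, so $F(\zero)=0$ and $F(m\one)=m$. Given $a\le b\le a+\one$ in $L^n$, choose $M\in\cM$ with $s_i^{b_i}=\frac12$ when $b_i=a_i+1$, and with $s_i^{a_i}<\frac12<s_i^{a_i+1}$ when $b_i=a_i$. The collective word is $F(a)$ just to the left of $\frac12$ and $F(b)$ at $\frac12$. No word is skipped, so \eqref{grad} holds.

It follows that (iv) implies the other three statements and, by Lemma~\ref{lem1}, that (ii) implies (iv). We have already seen that (i) implies (ii).

To prove that (iii) implies (i), let $\varphi_t(x)=x^t$ with $t>1$. The profiles $M'$ with $\varphi_t(M)\le M'\le\varphi_t^{-1}(M)$ form a neighborhood of $M$ in $\cM$. On it, monotonicity and stability give
\[
\varphi_t(f(M))\le f(M')\le\varphi_t^{-1}(f(M)).
\]
Both bounds tend to $f(M)$ as $t\downarrow1$, so $f$ is continuous.

Uniqueness and the claim on anonymity were noted after \eqref{point}. For unanimity, observe that $F(k\one)$ climbs from $0$ to $m$ in $m$ steps of size at most one. Hence $F(k\one)=k$ for all $k$, and
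\begin{equation}\label{internal}
\min_i a_i\le F(a)\le\max_i a_i .
\end{equation}
If all entries of $M^k$ equal $s$, then \eqref{point} and \eqref{internal} show that $w(f(M),x)\ge k$ exactly when $x\ge s$. Thus $f^k(M)=s$.
\end{proof}

The rounded average of Example~\ref{ex1} is a gradual table. So is the average rounded to the nearest word, for $n$ odd. The latter is at least $k$ exactly when $\sum_i a_i\ge(k-1)n+\frac{n+1}2$, and $\sum_i w(s_i,x)$ counts the entries of $M$ that do not exceed $x$. Its rule therefore picks the entry of rank $(k-1)n+\frac{n+1}{2}$ among all $nm$ endpoints. This is the multiset rule, the nonseparable example of \citet{ly26}.

\subsection{Positional rules}

Given integers $1\le p_1\le\cdots\le p_m\le n$, the \emph{$p$-rule} sets $f^k(M)=M^k_{(p_k)}$. It is strictly consistent and anonymous, and its table is given by
\begin{equation}\label{ptable}
F(a)\ge k\iff\nu_k(a)\ge p_k .
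\end{equation}
We first recover the known characterizations. The next axiom is that of \citet{mil26} when $m=2$.

\axiom{Responsiveness}{For $k=1,\ldots,m-1$, if every agent's extent for word $k$ at $M'$ contains her extent at $M$, then the collective extent for word $k$ at $M'$ contains the one at $M$.}

\begin{cor}\label{known}
A strictly consistent, stable, continuous and anonymous rule on $\cM$ is separable if and only if it is a $p$-rule. For $m\ge2$, the same holds with responsiveness in place of separability.
\end{cor}
\begin{proof}
A $p$-rule is clearly separable and responsive. Let $f=f_F$ be separable, and suppose that $\{i:a_i\ge k\}=\{i:b_i\ge k\}$. Form a $k$-th column with $\frac14$ for the agents in this set and $\frac34$ for the others. It extends to $M,M'\in\cM$ with $\bw(M,\frac12)=a$ and $\bw(M',\frac12)=b$, so $F(a)\ge k$ if and only if $F(b)\ge k$. As $F$ is a symmetric gradual table, \eqref{ptable} holds for some $p_k\in\{1,\ldots,n\}$. A vector with $p_{k+1}$ entries equal to $k+1$ and the others zero has $F\ge k+1>k$, whence $p_{k+1}\ge p_k$.

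Now let $f$ be responsive, and let $M$ and $M'$ share their $k$-th column. If $k<m$, passing from $M$ to the entrywise maximum $M\vee M'$ weakly enlarges every extent of word $k$. Monotonicity and responsiveness give $f^k(M')\le f^k(M\vee M')\le f^k(M)$. If $k=m$, the entrywise minimum and word $m-1$ give $f^m(M)\le f^m(M\wedge M')\le f^m(M')$. Exchanging $M$ and $M'$ yields equality in both cases, so $f$ is separable.
\end{proof}

The first assertion is Theorem~1 of \citet{ly26}, with unanimity removed.\footnote{Their example for the independence of unanimity places a collective endpoint at $\inf X$. It is unavailable when collective endpoints lie in $X$, as in their definition of a rule for homogeneous vocabularies.}

We next characterize the $p$-rules with no assumption of separability, responsiveness or anonymity. Say that agent $i$ is \emph{covered} on word $k$ at $M$ if
\[
f^k(M)\le s_i^k\quad\text{and}\quad s_i^{k+1}\le f^{k+1}(M).
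\]
Whenever such an agent uses word $k$, the collective agrees with her. The \emph{coverage} $c_k(f)$ is the minimum over $M\in\cM$ of the number of agents covered on word $k$.

For a $p$-rule, set $p_0=1$ and $p_{m+1}=n$. At any profile in $\cMb$, at least $p_{k+1}$ agents have $s_i^{k+1}\le f^{k+1}(M)$, and at most $p_k-1$ have $s_i^k<f^k(M)$. Therefore
\begin{equation}\label{pcover}
\text{a $p$-rule covers at least $p_{k+1}-p_k+1$ agents on each word $k\in L$.}
\end{equation}
These guarantees add up to $n+m$. In Example~\ref{ex1}, where $n+m=4$, the editor covers just one referee on each of the three words.

\begin{thm}\label{cover}
Let $f$ be a strictly consistent, stable and continuous rule on $\cM$. Then
\[
c_0(f)+c_1(f)+\cdots+c_m(f)\le n+m,
\]
with equality if and only if $f$ is a $p$-rule. More generally, if the sum equals $n+m-t$, there are $1\le p_1\le\cdots\le p_m\le n$ such that
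\[
M^k_{(p_k)}\le f^k(M)\le M^k_{(\min\{p_k+t,\,n\})}\qquad\text{for all $M\in\cM$ and $k=1,\ldots,m$.}
\]
\end{thm}
\begin{proof}
Let $F$ be the gradual table of $f$. Put $d_k=\max\{c_k(f)-1,0\}$ and, for $k=1,\ldots,m$,
\[
\ell_k=1+d_0+\cdots+d_{k-1},\qquad u_k=n-d_k-\cdots-d_m .
\]
We claim that, for every $b\in L^n$,
\begin{equation}\label{sandwich}
\nu_k(b)\ge u_k\ \Longrightarrow\ F(b)\ge k\ \Longrightarrow\ \nu_k(b)\ge\ell_k .
\end{equation}

We prove the second implication by induction on $k$. Let $F(b)\ge1$, and choose $(M,x)$ with $\bw(M,x)=b$. Every agent covered on word $0$ has $s_i^1\le f^1(M)\le x$, so $\nu_1(b)\ge c_0(f)$. Also $b\ne\zero$, because $F(\zero)=0$. Hence $\nu_1(b)\ge\ell_1$.

Assume the implication for some $k<m$. Suppose that $F(b)\ge k+1$ but that $S=\{i:b_i\ge k+1\}$ has fewer than $\ell_{k+1}=\ell_k+d_k$ members. If $d_k=0$, take $a=(b-\one)^+$. Then $F(a)\ge k$ by \eqref{grad}, while $\nu_k(a)=|S|<\ell_k$. This contradicts the inductive hypothesis.

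If $d_k>0$, choose $T\subseteq S$ with $|T|=\min\{|S|,d_k\}$. Let $a_i=b_i$ for $i\in S\setminus T$ and $a_i=0$ otherwise. Then $\nu_k(a)=|S\setminus T|<\ell_k$, so $F(a)<k$. By richness, take $M$ and $x<y$ with $\bw(M,x)=a$ and $\bw(M,y)=b$. We have $x<f^k(M)$ and $f^{k+1}(M)\le y$. An agent covered on word $k$ thus satisfies $x<s_i^k$ and $s_i^{k+1}\le y$. This means $a_i<k<b_i$, which forces $i\in T$. So $c_k(f)\le|T|\le d_k=c_k(f)-1$, again a contradiction.

For the first implication we reflect the line. Let $\rho(s)=(1-s^m,\ldots,1-s^1)$, applied to profiles row by row, and let $f^*(M)=\rho(f(\rho(M)))$. For all but finitely many $x$, we have $w(\rho(s),x)=m-w(s,1-x)$. Hence $f^*$ is the rule of the gradual table
\begin{equation}\label{star}
F^*(a)=m-F(m\one-a),
\end{equation}
and $c_j(f^*)=c_{m-j}(f)$. If $F(b)<k$, then $F^*(m\one-b)\ge m+1-k$. The implication already proved, applied to $f^*$, gives
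\[
n-\nu_k(b)=\nu_{m+1-k}(m\one-b)\ge1+d_m+\cdots+d_k .
\]
Thus $\nu_k(b)<u_k$, and \eqref{sandwich} is established.

Since $F(\zero)=0$, \eqref{sandwich} gives $u_1\ge1$. So some $b$ has $\nu_1(b)=u_1$, and then \eqref{sandwich} gives $\ell_1\le u_1$. The difference $u_k-\ell_k$ does not depend on $k$, and therefore
\[
0\le u_k-\ell_k=n-1-\sum_{j=0}^m d_j\le n+m-\sum_{j=0}^m c_j(f)=t .
\]
This proves the bound. By \eqref{dual} and \eqref{point}, statement \eqref{sandwich} yields $M^k_{(\ell_k)}\le f^k(M)\le M^k_{(u_k)}$, which gives the last assertion with $p_k=\ell_k$. When $t=0$, it says that $f$ is a $p$-rule. Conversely, a $p$-rule attains the bound by \eqref{pcover}.
\end{proof}

\begin{cor}\label{unique}
Fix $1=p_0\le p_1\le\cdots\le p_m\le p_{m+1}=n$. The $p$-rule is the only stable and continuous rule on $\cM$ with $c_k(f)\ge p_{k+1}-p_k+1$ for all $k\in L$.
\end{cor}
\begin{proof}
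Such a rule always covers someone on each word, so it is strictly consistent. By Theorem~\ref{cover}, all the assumed inequalities are equalities. In the proof of that theorem we then have $\ell_k=u_k=p_k$.
\end{proof}

\subsection{The number of rules}

Let $A(n,m)$ be the number of strictly consistent, stable, continuous and anonymous rules on $\cM$. These are the rules that meet every hypothesis of Theorem~1 in \citet{ly26}, except possibly separability. Exactly $\binom{n+m-1}{m}$ of them are $p$-rules.

LiCalzi and Yasar call a stable rule \emph{strongly stable} if it also commutes with the decreasing bijections of $X$. Each of these is an increasing bijection composed with $x\mapsto1-x$. For a table rule, strong stability therefore means that $F=F^*$, with $F^*$ as in \eqref{star}.

\begin{thm}\label{count}
Let $n\ge2$ and $m\ge1$.
\begin{enumerate}
\item[(a)] For two agents,
\[
A(2,m)=\prod_{1\le i\le j\le k\le m}\frac{i+j+k-1}{i+j+k-2}.
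\]
If $m=2r$, exactly $\prod_{i=0}^{r-1}\frac{(3i+1)!}{(r+i)!}$ of these rules are strongly stable.
\item[(b)] For three words, $A(n,2)=(n-1)2^n+1$.
\item[(c)] In general, $\frac1{8n}\binom{n+m}{n}\le\log_2A(n,m)\le\binom{n+m}{n}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app1}. Part (a) rests on a bijection with totally symmetric plane partitions, and the two products are the enumerations of \citet{ste95} and \citet{and94}. In a similar spirit, \citet{mmr23} count other families of operations on a finite chain by means of alternating sign matrices. We have no closed formula for general $n$ and $m$. For two agents, the first values are as follows.
\begin{center}
\begin{tabular}{lrrrrrr}
Number of words & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
$p$-rules & 2 & 3 & 4 & 5 & 6 & 7\\
$A(2,m)$ & 2 & 5 & 16 & 66 & 352 & 2431
\end{tabular}
\end{center}

\section{Heterogeneous vocabularies}\label{sec4}

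We now let agents leave words inactive, so the domain is $\cMb$. It includes the vocabularies with a single active word, which \citet{ly26} exclude from individual reports.

\subsection{Results}

The next statement is the nonseparable counterpart of their Theorem~3. Strict consistency is no longer required, and every table is admissible.

\begin{thm}\label{hetero}
A rule on $\cMb$ is stable and continuous if and only if it equals $f_F$ for a table $F$. The table is unique. The rule is anonymous if and only if $F$ is symmetric, and unanimous if and only if $F(k\one)=k$ for all $k\in L$.
\end{thm}
\begin{proof}
Table rules are stable and continuous. Conversely, a stable and continuous rule is selective, so it agrees with some $f_F$ on $\cM$ by Lemma~\ref{lem1}. Both rules are continuous and $\cM$ is dense in $\cMb$, so they agree everywhere. Uniqueness and anonymity are handled as before. If $F(k\one)=k$ for all $k$, then \eqref{internal} holds and gives unanimity. For the converse, apply unanimity when all agents report the same full vocabulary.
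\end{proof}

\subsection{Majoritarian consensus}

Proposition~4 in \citet{ly26} uses three agents and three words to show that a $p$-rule can discard a word used by a majority. One may hope that a nonseparable rule does better, or that a larger majority suffices. To answer both questions, fix $q=(q_0,\ldots,q_m)\in\{1,\ldots,n\}^{m+1}$.

\axiom{Respect for quotas $q$}{For each $k$, if word $k$ is active for at least $q_k$ agents, then it is active in $f(M)$.}

\begin{thm}\label{quota}
Some stable rule on $\cMb$ respects the quotas $q$ if and only if
\[
q_0+q_1+\cdots+q_m\ge mn+1,
\]
and in that case some $p$-rule does. When equality holds, the only stable and continuous rule on $\cMb$ that respects $q$ is the $p$-rule with $p_k=1+\sum_{j<k}(n-q_j)$.
\end{thm}
\begin{proof}
The inequality is equivalent to $\sum_k(n-q_k)\le n-1$. If it fails, we extend the example of LiCalzi and Yasar. Assign to each agent one word to omit, so that word $k$ is omitted by at most $n-q_k$ agents. Cut $X$ into $m$ intervals at $m-1$ points, and let each agent label these intervals with her $m$ remaining words. Every word meets its quota. A stable rule is selective, so it has at most $m$ active words at this profile and violates some quota.

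If the inequality holds, the numbers $p_k=1+\sum_{j<k}(n-q_j)$, for $k=1,\ldots,m$, define a $p$-rule. With $p_0=1$ and $p_{m+1}=n$, we have $p_{k+1}-p_k\ge n-q_k$ for all $k\in L$. A collectively inactive word is inactive for every agent covered on it. By \eqref{pcover}, at most $q_k-1$ agents then use it, so the rule respects $q$.

Finally, assume equality, and let $f$ be a stable and continuous rule that respects $q$. It is a table rule by Theorem~\ref{hetero}. Fix $M\in\cM$ and $k\in L$, and put $J=[f^k(M),f^{k+1}(M)]$. All agents use all words at $M$, so $f(M)$ is full and $J\ne[0,1]$. With $\lambda$ denoting length, define
\[
\psi(x)=\frac{\lambda([0,x]\setminus J)}{1-\lambda(J)} .
\]
This map is nondecreasing and fixes $0$ and $1$, so $f(\psi(M))=\psi(f(M))$ by \eqref{minmax}. It collapses $J$ to a point, and thus word $k$ is collectively inactive at $\psi(M)$. It must then be inactive at $\psi(M)$ for at least $n-q_k+1$ agents. Since $s_i^k<s_i^{k+1}$, the equality $\psi(s_i^k)=\psi(s_i^{k+1})$ holds only if $[s_i^k,s_i^{k+1}]\subseteq J$. Hence these agents are covered on word $k$ at $M$, and
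\[
c_k(f)\ge n-q_k+1=p_{k+1}-p_k+1 .
\]
By Corollary~\ref{unique}, $f$ is the $p$-rule on $\cM$, and by continuity also on $\cMb$.
\end{proof}

A quota common to all words can therefore be met by a stable rule exactly when it exceeds $\frac{m}{m+1}\,n$. For a strict majority the condition is $(m+1)(\lceil n/2\rceil-1)\le n-1$. It holds if and only if there are two words, or two agents, or three words and four agents. In every other case no stable rule preserves majoritarian words, whether or not it is separable, anonymous or continuous.

\appendix
\section{Appendix}

\subsection{Enumeration}\label{app1}

We prove Theorem~\ref{count}. By Theorem~\ref{main}, $A(n,m)$ is the number of symmetric gradual tables. Sorting the entries of a vector preserves the componentwise order and commutes with adding $\one$. So it suffices to define these tables, and to check their properties, on sorted vectors.

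A \emph{totally symmetric plane partition} in the $m$-cube is a down-set of $\{1,\ldots,m\}^3$ that is invariant under permutations of the coordinates. It is \emph{self-complementary} if it contains exactly one of $(i,j,k)$ and $(m+1-i,m+1-j,m+1-k)$, for every triple. \citet{ste95} proves that the number of totally symmetric plane partitions is the first product in part~(a). \citet{and94} proves that, for $m=2r$, the number of self-complementary ones is the second product.

\begin{proof}[Proof of part (a)]
Let $Q=\{(i,j,k):1\le i\le j\le k\le m\}$. Intersection with $Q$ identifies the totally symmetric plane partitions with the down-sets of $Q$. The map
\[
\tau(u,v,j)=(j-u,\ j,\ m+j-v)
\]
is a bijection from $\{(u,v,j):0\le u<j\le v\le m\}$ onto $Q$. To a symmetric gradual table $F$ we attach
\[
D_F=\{\tau(u,v,j):\ u<j\le v,\ F(u,v)\ge j\}.
\]
By \eqref{internal}, $D_F$ determines $F$. The relation $\tau(u,v,j)\le\tau(u',v',j')$ reads
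\begin{equation}\label{order}
h=j'-j\ge0,\qquad u'\le u+h,\qquad v'\le v+h .
\end{equation}
Under \eqref{order}, monotonicity and $h$ applications of \eqref{grad} give $F(u',v')\le F(u,v)+h$. So $F(u',v')\ge j'$ implies $F(u,v)\ge j$, and $D_F$ is a down-set.

Conversely, let $D$ be a down-set of $Q$. For $0\le u\le v\le m$ and $1\le j\le m$, call $(u,v,j)$ \emph{good} if either $j\le u$, or $u<j\le v$ and $\tau(u,v,j)\in D$. Suppose that \eqref{order} holds and $(u',v',j')$ is good. We claim that $(u,v,j)$ is good. This is immediate if $j\le u$. Otherwise $u'<j'$, so $j'\le v'$ and $\tau(u',v',j')\in D$. Then $j\le v$, and $\tau(u,v,j)\in D$ because $D$ is a down-set.

Taking $(u',v')=(u,v)$ in the claim shows that the good values of $j$ for a given $(u,v)$ form an initial segment. Let $F(u,v)$ be its length. The claim with $h=0$ shows that $F$ is nondecreasing, and with $h=1$ it gives \eqref{grad}. Also $F(u,u)=u$. Hence $F$ is gradual and $D_F=D$. The map $F\mapsto D_F$ is a bijection, and Stembridge's formula applies.

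Finally, $F=F^*$ means that exactly one of $F(u,v)\ge j$ and $F(m-v,m-u)\ge m+1-j$ holds, for all $u\le v$ and $j$. By \eqref{internal}, this is automatic unless $u<j\le v$. In that case, if $\tau(u,v,j)=(i,j,k)$, then
\[
\tau(m-v,\,m-u,\,m+1-j)=(m+1-k,\,m+1-j,\,m+1-i).
\]
So strong stability corresponds to self-complementarity, and Andrews's formula applies.
\end{proof}

\begin{proof}[Proof of part (b)]
Code a sorted vector $a\in\{0,1,2\}^n$ by $(u,v)=(\nu_1(a),\nu_2(a))$. This is an order isomorphism onto $\{n\ge u\ge v\ge0\}$, and $(a-\one)^+$ has code $(v,0)$. A gradual table amounts to a pair of up-sets $U_1=\{F\ge1\}$ and $U_2=\{F\ge2\}$ such that
\[
(0,0)\notin U_1,\qquad U_2\ne\emptyset,\qquad (u,v)\in U_2\Longrightarrow(v,0)\in U_1 .
\]
The last condition already implies $U_2\subseteq U_1$.

Let $p\in\{1,\ldots,n\}$ be the least integer with $(p,0)\in U_1$. Given $p$, the set $U_1$ consists of all pairs with $u\ge p$ together with an arbitrary up-set of the triangle $\{p-1\ge u\ge v\ge1\}$. The set $U_2$ is an arbitrary nonempty up-set of the triangle $\{n\ge u\ge v\ge p\}$. A triangle of side $t$ has $2^t$ up-sets: the nonempty rows of the complement have strictly decreasing lengths, and these form an arbitrary subset of $\{1,\ldots,t\}$. Therefore
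\[
A(n,2)=\sum_{p=1}^n2^{p-1}\bigl(2^{n-p+1}-1\bigr)=(n-1)2^n+1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (c)]
There are $B=\binom{n+m}{n}$ sorted vectors $a_1\le\cdots\le a_n$. List them by increasing sum $|a|=\sum_ia_i$. Lowering the first positive entry of $a\ne\zero$ by one gives an earlier vector $a'$, and $F(a)-F(a')\in\{0,1\}$ for every gradual table. Hence $A(n,m)\le2^B$.

For the lower bound, take an integer $r$ and any symmetric function $\varepsilon:L^n\to\{0,1\}$. Define
\[
F(a)=\operatorname{med}\Bigl(\min_ia_i,\ \Bigl\lfloor\frac{|a|+\varepsilon(a)+r}{n+1}\Bigr\rfloor,\ \max_ia_i\Bigr).
\]
The function $|a|+\varepsilon(a)$ is nondecreasing, and it rises by at most $n+1$ from $a$ to $b$ when $a\le b\le a+\one$. So each argument of the median is nondecreasing and satisfies \eqref{grad}. It follows that $F$ is a symmetric gradual table.

The value $F(a)$ reveals $\varepsilon(a)$ whenever
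\[
r=(n+1)k-|a|-1\quad\text{for some $k$ with }\min_ia_i<k\le\max_ia_i .
\]
The number of pairs $(a,k)$ with $a$ sorted and $\min_ia_i<k\le\max_ia_i$ is
\[
\sum_{k=1}^m\left[B-\binom{n+k-1}{n}-\binom{n+m-k}{n}\right]=mB-2\binom{n+m}{n+1}=\frac{n-1}{n+1}\,mB .
\]
Each pair determines a value of $r$ in $(-nm,(n+1)m]$, a range of $(2n+1)m$ integers. Distinct pairs with the same $r$ have distinct vectors $a$. For some $r$, the table thus reveals $\varepsilon$ on at least
\[
\frac{(n-1)B}{(n+1)(2n+1)}\ge\frac{B}{8n}
\]
sorted vectors, where the inequality uses $n\ge2$. Varying $\varepsilon$ on these vectors gives at least $2^{B/(8n)}$ distinct tables.
\end{proof}

\subsection{Independence of axioms}

For $m\ge2$, none of the three axioms in Theorem~\ref{main}(i) can be dropped, even for anonymous rules.

\smallskip\noindent
1) Strict consistency. The table with $F(\zero)=0$ and $F(a)=m$ otherwise is not gradual. Its rule is stable and continuous.

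\smallskip\noindent
2) Stability. Averaging each column of $M$ is strictly consistent and continuous. It is not selective, and hence not stable.

\smallskip\noindent
3) Continuity. The rule that adopts the lexicographically largest row of $M$ is strictly consistent and stable. It jumps when the largest first endpoint passes from one agent to another with a different second endpoint. This rule has $c_0=n$ and $c_k\ge1$ for all $k$, so continuity is also needed in Theorem~\ref{cover}.

\end{document}
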